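\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\mbf}{\mathbf}
\newcommand{\bpm}{\begin{pmatrix}}
\newcommand{\epm}{\end{pmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf Error Correction Mechanisms for Singular Vectors: Exact Degree, Exceptional Sets, and Size of the Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $\mbf F_t$ be an $r$-dimensional $I(1)$ vector with rational dynamics, driven by $q<r$ shocks and with cointegration rank $c$. Barigozzi, Lippi and Luciani proved that, for generic parameters, $\mbf F_t$ follows a Vector Error Correction Mechanism (VECM) of some finite degree with $c$ error terms. We obtain a sharp quantitative version of their theorem. We find the least generic degree $P^*$ and, for each $P\ge P^*$, the exact codimension $\gamma_P$ of the set of parameters with no VECM of degree at most $P$. The same integer governs the size of the coefficients: the parameters that require coefficients larger than $M$ fill a volume of order $M^{-\gamma_P}$, up to logarithms. At the least degree $\gamma_P$ can be $1$. One more lag always brings it to $r-q$, and no number of lags does better. We also find the least degree for every other possible number of error terms, and show that the autoregression of minimum norm, whenever one exists, is a VECM with $c$ error terms. The theory extends to higher orders of integration and to seasonal unit roots.
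\end{abstract}

\section{Introduction}

Dynamic Factor Models describe a large panel of time series by means of a few common shocks \citep{FHLR,SW}. In their static form, $x_{it}=\bm\lambda_i\mbf F_t+\epsilon_{it}$, where $\epsilon_{it}$ is idiosyncratic and the $r$ factors $\mbf F_t$ are driven by a $q$-dimensional white noise $\mbf u_t$. With macroeconomic data one typically finds $r>q$, so that $\mbf F_t$ is singular. A singular stationary vector with rational spectral density is generically a finite autoregression \citep{AD,DAFZC}, and structural analysis with common components builds on this fact \citep{FGLS}.

Suppose now that the factors are $I(1)$,
\begin{equation}\label{arma}
(1-L)\mbf F_t=\mbf U(L)\mbf u_t=\mbf S(L)^{-1}\mbf C(L)\mbf u_t ,
\end{equation}
with cointegration rank $c=r-q+d$, where $0\le d<q$. \citet{BLL}, henceforth BLL, prove a Granger Representation Theorem for this case. Outside a nowhere dense set of parameters,
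\begin{equation}\label{vecm}
\mbf A(L)\mbf F_t=\mbf A^*(L)(1-L)\mbf F_t+\bm\alpha\bm\beta'\mbf F_{t-1}=\mbf h+\mbf C(0)\mbf u_t ,
\end{equation}
where $\mbf A(L)$ has finite degree and $\bm\alpha$, $\bm\beta$ have rank $c$. Estimation based on \eqref{vecm} is studied in \citet{BLL21}.

The theorem does not say how many lags are needed, how thin the exceptional set is, or how large the coefficients of $\mbf A(L)$ must be. The last question matters because the factors are estimated, and $\mbf A(L)$ multiplies their estimation error. A property can be generic and still require enormous coefficients on a substantial part of the parameter set.

We answer the three questions together. Let $\mbf S(L)$ and $\mbf C(L)$ have degrees $s_2$ and $m$, and set
\[
P^*=s_2+\Big\lceil\frac{qm-d}{r-q}\Big\rceil,\qquad
\gamma_P=\min\big\{(r-q)(P-s_2)-(qm-d)+1,\ r-q\big\}.
\]
Our main result, Proposition \ref{main}, shows that the least degree of \eqref{vecm} is generically $P^*$. For $P\ge P^*$, degree $P$ is insufficient on a set of codimension exactly $\gamma_P$. Moreover, if $\kappa_P$ is the smallest coefficient norm attainable with degree at most $P$, then $\kappa_P^a$ is locally integrable over the parameter set if and only if $a<\gamma_P$.

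The closest earlier results are the following. \citet{DW} describe the cointegration space of singular ARMA systems, and \citet{FP} give a general inversion theorem for arbitrary orders of integration. For stationary singular vectors, \citet{ADCF} describe the equivalent autoregressions, and the minimum-norm solution of the Yule--Walker equations is known to be stable \citep{DAFZC,CADF}. Proposition \ref{minnorm} is a counterpart of that fact for unit roots. The generic rank of Sylvester matrices is also known \citep{HB,DVD}, and the formula for $P^*$ adapts that count to VECMs. These results do not give the exponent $\gamma_P$, which is our main contribution. Related exponents, called diversity orders, are studied for linear equalizers of random channels by \citet{Slock}. We are not aware of an earlier determination of the exponent at every degree.

Section \ref{families} sets up the families of processes and separates their unit roots from their free parameters. Section \ref{theory} contains the representation theory. Its central step is the construction of $r-q$ minors of a Sylvester matrix whose leading monomials have no repeated variable and no variable in common. Section \ref{noise} applies the results to factors measured with error, and Section \ref{concl} sums up. The longer proofs, and the representations with fewer than $c$ error terms, are in the Appendix.

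\section{Singular vectors with unit roots}\label{families}

For a matrix power series $\mbf X(z)=\sum_j\mbf X_jz^j$, let $\|\mbf X\|^2$ be the sum of the squared moduli of all entries of all the $\mbf X_j$. Lebesgue measure is denoted by $\vol$, and $K$ is a positive constant that may change from line to line. A property is \emph{generic} if it fails on a nowhere dense set. A semialgebraic set is a finite union of smooth submanifolds, and its \emph{codimension} is the least codimension of a submanifold contained in it. Throughout, $\ell=r-q\ge1$.

\subsection{Families of cointegrated vectors}

We use the parameterization of BLL.

\begin{definition}\label{defI1}\textbf{(I(1) family with cointegration rank c)}
Let $r>q>d\ge0$, $c=r-q+d$ and $s_1,s_2\ge0$. The family consists of the solutions of \eqref{arma}, where $\mbf u_t$ is a non-singular white noise, $\mbf S$ is $r\times r$ of degree at most $s_2$ with $\mbf S(0)=\mbf I_r$, and
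\[
\mbf C(z)=\bm\xi\bm\eta'+(1-z)\mbf D+(1-z)^2\mbf E(z).
\]
Here $\bm\xi$ is $r\times(q-d)$, $\bm\eta$ is $q\times(q-d)$, and $\mbf E$ has degree at most $s_1$. The vector $\mbf p$ lists the coefficients of $\mbf S,\bm\xi,\bm\eta,\mbf D,\mbf E$. It ranges over the open set $\Pi$ where $\bm\xi$ and $\bm\eta$ have full rank and $\det\mbf S(z)\ne0$ for $|z|\le1$.
\end{definition}

\begin{definition}\label{defvecm}\textbf{(Autoregressions and VECMs)}
An autoregression for $\mbf F_t$ is a real $r\times r$ polynomial matrix $\mbf A$ such that
\begin{equation}\label{AU}
\mbf A(0)=\mbf I_r,\qquad \mbf A(z)\mbf U(z)=(1-z)\mbf C(0).
\end{equation}
It is a VECM with $k$ error terms if $\rank\mbf A(1)=k$ and the polynomial $\det\mbf A(z)/(1-z)^{r-k}$ has no roots in $|z|\le1$.
\end{definition}

Two comments connect this definition with \eqref{vecm}.
\begin{enumerate}
\item[C1.] Differencing \eqref{vecm} gives \eqref{AU}. Conversely, write $\mbf U(z)=\mbf U(1)+(1-z)\mbf U^*(z)$ and fix $\bm\zeta_t$ with $(1-L)\bm\zeta_t=\mbf u_t$. The solutions of \eqref{arma} are $\mbf F_t=\mbf U(1)\bm\zeta_t+\mbf U^*(L)\mbf u_t+\mbf W$, with $\mbf W$ not depending on $t$. Equation \eqref{AU} then gives $\mbf A(L)\mbf F_t=\mbf A(1)\mbf W+\mbf C(0)\mbf u_t$.
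\item[C2.] Factor $\mbf A(1)=\bm\alpha\bm\beta'$ with $\bm\alpha,\bm\beta$ of full column rank, and put $\mbf A^*(z)=(\mbf A(z)-\mbf A(1)z)/(1-z)$. By \eqref{AU}, $\bm\beta'\mbf U(1)=\mbf 0$, so the columns of $\bm\beta$ are cointegration vectors. Choosing $\bm\beta'\mbf W$ non-random, as BLL do, makes $\bm\beta'\mbf F_t$ stationary and gives \eqref{vecm} with constant $\mbf h$.
\end{enumerate}

In this terminology, the theorem to be improved is Proposition 3 of BLL. It is not used in our proofs.

\begin{prop}\label{BLLprop}\textbf{(Barigozzi, Lippi and Luciani)}
Generically in $\Pi$ there is a VECM with $c$ error terms.
\end{prop}

\subsection{Separating the unit roots}\label{coord}

It is convenient to work with a larger class, in which the unit roots are collected in a fixed square matrix.

\begin{definition}\label{defgen}\textbf{(Family with given unit roots)}
Let $r>q>d\ge0$ and let $m$ be an integer with $\mu=qm-d\ge2$. Put $m_i=m$ for $1\le i\le q-d$ and $m_i=m-1$ for $q-d<i\le q$. Fix a real $q\times q$ polynomial matrix $\bm\Phi$, with $\bm\Phi(0)=\mbf I_q$, whose $i$-th column has degree at most $m_i+1$. Let $\Theta$ be the open set of pairs $\theta=(\mbf S,\mbf G)$ such that:
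\begin{enumerate}
\item[(i)] $\mbf S$ is as in Definition \ref{defI1}, with $\det \mbf S(z)\neq0$ for $|z|\le1$;
\item[(ii)] $\mbf G$ is a real $r\times q$ polynomial matrix whose $i$-th column has degree at most $m_i$;
\item[(iii)] $(\mbf G(z)'\ \ \bm\Phi(z)')$ has rank $q$ for $|z|\le1$.
\end{enumerate}
Write $\mbf V=\mbf S^{-1}\mbf G$ and $\mbf R=\mbf G(0)$. An autoregression is a real polynomial matrix $\mbf A$ with
\begin{equation}\label{AV}
\mbf A(0)=\mbf I_r,\qquad\mbf A(z)\mbf V(z)=\mbf R\bm\Phi(z).
\end{equation}
It is regular if, at each point of $|z|\le1$, $\mbf A$ and $\bm\Phi$ have the same non-zero partial multiplicities, that is, the same positive exponents in their local Smith forms.
\end{definition}

The corresponding process, started from zero, is $\mbf F_t=\mbf V(L)\mbf f_t$ with $\bm\Phi(L)\mbf f_t=\mbf u_t$, and \eqref{AV} says that $\mbf A(L)\mbf F_t=\mbf R\mbf u_t$. The matrix $\bm\Phi$ may have multiple unit roots at any frequencies, and (iii) prevents their cancellation. A regular autoregression reproduces these roots and adds no unit or explosive root.

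We now reduce Definition \ref{defI1} to Definition \ref{defgen}, with
\[
m=s_1+2,\qquad \bm\Phi(z)=\diag\big((1-z)\mbf I_{q-d},\ \mbf I_d\big).
\]
Note that $\mu\ge q+1\ge2$. For $\bm\eta$ in a small open set $\mathcal O$, choose an invertible matrix $\mbf Q$, smooth in $\bm\eta$, such that $\bm\eta'\mbf Q=(\mbf I_{q-d}\ \ \mbf 0)$. Then $\mbf C(1)\mbf Q=(\bm\xi\ \ \mbf 0)$, so that
\begin{equation}\label{CQ}
\mbf C(z)\mbf Q=\mbf G(z)\diag\big(\mbf I_{q-d},\ (1-z)\mbf I_d\big)
\end{equation}
with $\mbf G$ as in (ii). For fixed $\bm\eta$, the map $(\bm\xi,\mbf D,\mbf E)\mapsto\mbf G$ is a linear bijection. The first $q-d$ columns of $\mbf G(1)$ form $\bm\xi$, so (iii) says that $\bm\xi$ has full rank. Hence $\mbf p\mapsto(\bm\eta,\theta)$ is a diffeomorphism of $\{\mbf p\in\Pi:\bm\eta\in\mathcal O\}$ onto $\mathcal O\times\Theta$.

By \eqref{CQ}, equations \eqref{AU} and \eqref{AV} have the same solutions. The only root of $\det\bm\Phi$ is $z=1$, with $r-c$ partial multiplicities equal to one. Thus \emph{the regular autoregressions are exactly the VECMs with $c$ error terms}.

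\section{Representation theory}\label{theory}

Until Section \ref{ecm} we work with Definition \ref{defgen}. Set
\begin{equation}\label{numbers}
e_P=\ell(P-s_2)-\mu,\qquad P^*=s_2+\lceil\mu/\ell\rceil,\qquad\gamma_P=\min\{e_P+1,\ \ell\}.
\end{equation}
Then $0\le e_{P^*}<\ell$, and $\gamma_P=\ell$ for $P>P^*$. Let $\kappa_P$ be the least value of $\|\mbf A\|$ among the autoregressions of degree at most $P$, with $\kappa_P=\infty$ if there is none. The \emph{exceptional set} is $\mathcal E_P=\{\kappa_P=\infty\}$. After multiplication by $\det\mbf S$, equations \eqref{AU} and \eqref{AV} are polynomial in all coefficients. By the Tarski--Seidenberg theorem, $\mathcal E_P$ and the sets $\{\kappa_P>M\}$ are therefore semialgebraic.

\subsection{The autoregression of minimum norm}

Let $\mathcal N_j$ be the space of real polynomial rows $\mbf y$ of degree at most $j$ with $\mbf y\mbf V=\mbf 0$, and let $\mathcal N_j=\{\mbf 0\}$ for $j<0$. If $\mbf A$ is an autoregression of degree at most $P$, all the others are
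\begin{equation}\label{affine}
\mbf A(z)+z\mbf X(z),\qquad\text{where the rows of $\mbf X$ belong to }\mathcal N_{P-1}.
\end{equation}
Some of them may have explosive roots or additional unit roots. The next statement shows that these can be avoided at no cost in degree or norm, and without any genericity assumption. The orthogonality argument in part (ii) is the classical one for minimum-norm prediction filters \citep{Kum}.

\begin{prop}\label{minnorm}
Let $\theta\in\Theta$.
(i) An autoregression $\mbf A$ is regular if $(\mbf A(z)\ \ \mbf R)$ has rank $r$ for $|z|\le1$.
(ii) If $\theta\notin\mathcal E_P$, the autoregression of degree at most $P$ with norm $\kappa_P$ is unique and regular.
\end{prop}

\begin{proof}
(i) Fix $|z_0|\le1$. By Definition \ref{defgen}(iii) there are $\mbf Z_1,\mbf Z_2$, analytic near $z_0$, with $\mbf Z_1\mbf V+\mbf Z_2\bm\Phi=\mbf I_q$. Then
\[
\bpm\mbf A&-\mbf R\\ \mbf Z_1&\mbf Z_2\epm\bpm\mbf I_r&\mbf V\\ \mbf 0&\bm\Phi\epm=\bpm\mbf A&\mbf 0\\ \mbf Z_1&\mbf I_q\epm .
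\]
At $z_0$ the kernel of $(\mbf A\ \ {-\mbf R})$ has dimension $q$. It therefore equals the range of $(\mbf V'\ \ \bm\Phi')'$, on which $(\mbf Z_1\ \ \mbf Z_2)$ is injective. So the first factor is invertible at $z_0$. It follows that $\diag(\mbf I_r,\bm\Phi)$ and $\diag(\mbf A,\mbf I_q)$ have the same local Smith form.

(ii) The affine space \eqref{affine} has a unique element $\mbf A$ of least norm, and its rows are orthogonal to $z\mathcal N_{P-1}$. Suppose that a complex row $\mbf v\ne\mbf 0$ satisfies $\mbf v\mbf A(z_0)=\mbf 0$ and $\mbf v\mbf R=\mbf 0$. Then $z_0\ne0$ and $\mbf v\mbf A=(1-z/z_0)\mbf y$ for a non-zero polynomial row $\mbf y$. Since $\mbf v\mbf A\mbf V=\mbf v\mbf R\bm\Phi=\mbf 0$, the real and imaginary parts of $\mbf y$ belong to $\mathcal N_{P-1}$. The decomposition $\mbf y=\mbf v\mbf A+z\mbf y/z_0$ is thus orthogonal, and
\[
\|\mbf y\|^2=\|\mbf v\mbf A\|^2+|z_0|^{-2}\|\mbf y\|^2 .
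\]
As $\mbf v\mbf A\ne\mbf 0$, we get $|z_0|>1$, and (i) applies.
\end{proof}

\subsection{Sylvester matrices and their minors}\label{sylv}

Let $\mathcal P_h$ be the space of polynomial rows with $q$ entries whose $i$-th entry has degree at most $m_i+h$. List the coefficients of a row by increasing power of $z$ and, within each power, by entry. Because the larger $m_i$ come first, $\mathcal P_{J-1}$ corresponds to the first $\mu+qJ$ positions. Multiplication by $z$ shifts the list by $q$ places.

In this subsection rows and positions are numbered from zero. Let $g_{ih}$, for $0\le i<r$ and $0\le h<\mu+q$, be the coefficient in position $h$ of row $i$ of $\mbf G$. These are $\lambda=r(\mu+q)$ free variables. The map $\mbf x\mapsto\mbf x\mbf G$, from rows of degree at most $J-1$ to $\mathcal P_{J-1}$, has the $rJ\times(\mu+qJ)$ matrix $\mbf T_J$ with entries
\[
T_{rj+i,\,y}=\begin{cases}g_{i,\,y-qj}&\text{if }0\le y-qj<\mu+q,\\0&\text{otherwise.}\end{cases}
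\]
Up to transposition and ordering, this is the trimmed Sylvester matrix of \citet{DVD}. For $\tau=0,\dots,\ell-1$ define
\[
J_\tau=\Big\lceil\frac{\mu+\tau}{\ell}\Big\rceil,\qquad n_\tau=\mu+qJ_\tau,\qquad
\Delta_\tau=\det\big(T_{y+\tau,\,y'}\big)_{0\le y,y'<n_\tau}.
\]
Since $\tau+n_\tau\le rJ_\tau$, this is a maximal minor of $\mbf T_{J_\tau}$. For example, with $r=3$, $q=1$ and $\mu=2$,
\[
\Delta_0=\det\bpm g_{00}&g_{01}&g_{02}\\g_{10}&g_{11}&g_{12}\\g_{20}&g_{21}&g_{22}\epm,\qquad
\Delta_1=\det\bpm g_{10}&g_{11}&g_{12}&0\\g_{20}&g_{21}&g_{22}&0\\0&g_{00}&g_{01}&g_{02}\\0&g_{10}&g_{11}&g_{12}\epm .
\]
The seven diagonal entries are seven different variables. This is a general fact.

\begin{prop}\label{minors}
There are positive weights for the $g_{ih}$ such that each $\Delta_\tau$ has a unique monomial of largest weight, namely the product of its diagonal entries. No variable occurs twice in the product of these $\ell$ monomials.
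\end{prop}

\begin{proof}
Consider the diagonal entry $T_{y+\tau,y}$ of $\Delta_\tau$. Write $y+\tau=rj+i$ with $0\le i<r$ and $0\le j<J_\tau$, and put
\begin{equation}\label{h}
h=y-qj=\ell j+i-\tau .
\end{equation}
If $j=0$ then $h=y\ge0$, and if $j\ge1$ then $h\ge\ell-\tau>0$. If $j=J_\tau-1$ then $h<n_\tau-qj=\mu+q$. If $j\le J_\tau-2$ then
\[
h<\ell(J_\tau-2)+r-\tau=\ell(J_\tau-1)-\tau+q<\mu+q .
\]
So the entry is the variable $g_{ih}$. By \eqref{h}, $h-i=\ell j-\tau$ with $0\le\tau<\ell$. Hence $(i,h)$ determines $\tau$ and $j$, and then $y$. This proves that no variable is repeated.

Give $g_{ih}$ the weight $\omega-(qi-rh)^2$, with $\omega$ so large that all weights are positive. If $T_{xy}=g_{ih}$, then $qx-ry=qi-rh$. The term of $\Delta_\tau$ associated with a permutation $\pi$ is thus either zero or a monomial of weight
\[
n_\tau\omega-\sum_y\big(q(y+\tau)-r\pi(y)\big)^2=\text{constant}+2qr\sum_yy\,\pi(y).
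\]
By the rearrangement inequality, the identity is the only maximizer.
\end{proof}

Products of minors with a square-free leading monomial are a known tool for computing singularity thresholds; see \citet{CMSV} for Hankel matrices. We need a real version, which Appendix \ref{appsub} derives from theorems of Demailly--Koll\'ar and Hironaka.

\begin{prop}\label{sublevel}
Let $f$ be a real polynomial in $\lambda$ variables. Suppose that, for some positive weights, $f$ has a unique monomial of largest weight, and that this monomial is square-free. Then for each compact $\mathcal K\subset\mathbb R^\lambda$ there is $K$ such that
\[
\vol\big(\mathcal K\cap\{|f|\le\varepsilon\}\big)\le K\varepsilon\big(\log(1/\varepsilon)\big)^\lambda,\qquad0<\varepsilon\le1/3 .
\]
\end{prop}

\subsection{Degree and size of the autoregressions}\label{size}

\emph{Upper bounds.} Look for $\mbf A=(\mbf I_r+z\mbf X)\mbf S$. Equation \eqref{AV} becomes
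\[
\mbf X\mbf G=(\mbf R\bm\Phi-\mbf G)/z ,
\]
and the rows on the right belong to $\mathcal P_0$. If $\Delta_\tau\ne0$, Cramer's rule gives a solution of degree at most $J_\tau-1$, whose coefficients are polynomials in the $g_{ih}$ divided by $\Delta_\tau$.

Let $P\ge P^*$. For $\tau<\gamma_P$ we have $\tau\le e_P$, that is, $s_2+J_\tau\le P$. So on a compact set $\mathcal K\subset\Theta$,
\begin{equation}\label{cramer}
\kappa_P\le K\big/\max_{\tau<\gamma_P}|\Delta_\tau| .
\end{equation}
Put $f=\prod_{\tau<\gamma_P}\Delta_\tau$. By \eqref{cramer}, $\kappa_P>M$ implies $|f|\le(K/M)^{\gamma_P}$. Proposition \ref{minors} shows that Proposition \ref{sublevel} applies to $f$. Integrating also over $\mbf S$, we obtain
\begin{equation}\label{upper}
\vol\big(\mathcal K\cap\{\kappa_P>M\}\big)\le KM^{-\gamma_P}(\log M)^{\lambda},\qquad M\ge2 .
\end{equation}

By \eqref{cramer}, $\mathcal E_P$ lies in the algebraic set $\mathcal Z_P=\{\Delta_\tau=0\text{ for all }\tau<\gamma_P\}$. Suppose that $\mathcal Z_P$ contains a submanifold of codimension $b$. The $\varepsilon$-neighbourhood of a small piece of it has volume at least $\varepsilon^b/K$, and there $|f|\le K\varepsilon^{\gamma_P}$. Letting $\varepsilon\to0$ in Proposition \ref{sublevel} gives $b\ge\gamma_P$. Thus $\mathcal Z_P$ and $\mathcal E_P$ have codimension at least $\gamma_P$.

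\medskip\noindent\emph{The least degree.} If $\mbf A$ is an autoregression of degree at most $P$ and $\mbf v\mbf R=\mbf 0$, then $\mbf v\mbf A$ belongs to $\mathcal N_P$ and has value $\mbf v$ at zero. Evaluation at zero on $\mathcal N_P$ has kernel $z\mathcal N_{P-1}$. Therefore
\begin{equation}\label{nec}
\theta\notin\mathcal E_P\quad\Longrightarrow\quad\dim\mathcal N_P-\dim\mathcal N_{P-1}\ge\ell .
\end{equation}
To compute these dimensions we use the following condition, which is generic by Remark \ref{remH} in the Appendix.
\begin{enumerate}
\item[(H)] The coefficient of $z^{s_2}$ in $\mbf S$ is non-singular, and $(\mbf S(z)\ \ \mbf G(z))$ has rank $r$ for all complex $z$.
\end{enumerate}
Under (H) there are polynomial matrices with $\mbf S\mbf Y_1+\mbf G\mbf Y_2=\mbf I_r$, so $\mbf S^{-1}=\mbf Y_1+\mbf V\mbf Y_2$. If $\mbf y\ne\mbf 0$ is a polynomial row with $\mbf y\mbf V=\mbf 0$, then $\mbf x=\mbf y\mbf S^{-1}=\mbf y\mbf Y_1$ is polynomial, $\mbf x\mbf G=\mbf 0$ and $\deg\mbf x=\deg\mbf y-s_2$. Conversely, $\mbf x\mbf G=\mbf 0$ implies $(\mbf x\mbf S)\mbf V=\mbf 0$. Hence
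\begin{equation}\label{dim}
\dim\mathcal N_{s_2+J-1}=rJ-\rank\mbf T_J,\qquad J\ge0 .
\end{equation}

Assume (H) and $\Delta_0\ne0$. Then $\mbf T_{J_0}$ has full column rank. So does $\mbf T_J$ for $J>J_0$, by induction, because $\mathcal P_{J-1}=\mathcal P_{J-2}+z\mathcal P_{J-2}$. The rows of $\mbf T_{J_0-1}$, padded with zeros, are among those of $\Delta_0$, because $r(J_0-1)\le rJ_0-e_{P^*}=n_0$. They are therefore independent. By \eqref{dim},
\begin{equation}\label{dims}
\mathcal N_{P^*-2}=\{\mbf 0\},\qquad\dim\mathcal N_{P-1}=e_P\quad\text{for }P\ge P^* .
\end{equation}
Since $e_{P^*}<\ell$, \eqref{nec} excludes any autoregression of degree at most $P^*-1$. By \eqref{affine}, for $P\ge P^*$ the autoregressions of degree at most $P$ form an affine space of dimension $re_P$.

\medskip\noindent\emph{Lower bounds.} The matching lower bounds rest on the next statement, whose proof is in Appendix \ref{applow}.

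\begin{prop}\label{tubes}
There are a compact set $\mathcal K_0\subset\Theta$ and $\delta\in(0,1)$ such that, for every $P\ge P^*$:
(i) $\mathcal E_P$ contains a submanifold of codimension $\gamma_P$;
(ii) for each $\varepsilon\in(0,1]$ there is a subset of $\mathcal K_0$, of volume at least $\delta\varepsilon^{\gamma_P}$, on which
\begin{equation}\label{tube}
\|\mbf A\mbf V-\mbf R\bm\Phi\|+\varepsilon\|\mbf A\|\ge\delta
\end{equation}
for all polynomial matrices $\mbf A$ of degree at most $P$ with $\mbf A(0)=\mbf I_r$.
\end{prop}

Taking $\varepsilon=\delta/(2M)$ gives a constant $K_0>0$, independent of $P$, with
\begin{equation}\label{lower}
\vol\big(\mathcal K_0\cap\{\kappa_P>M\}\big)\ge K_0M^{-\gamma_P},\qquad M\ge2 .
\end{equation}
Together with Proposition \ref{minnorm}, these arguments establish the following result.

\begin{prop}\label{general}\textbf{(Representation with given unit roots)}
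In the family of Definition \ref{defgen}, the least degree of an autoregression, and of a regular one, is generically $P^*$. For $P\ge P^*$, the autoregressions of degree at most $P$ generically form an affine space of dimension $re_P$. A regular one exists if and only if $\theta\notin\mathcal E_P$, and $\mathcal E_P$ has codimension exactly $\gamma_P$. The least norm of a regular one is $\kappa_P$. It satisfies \eqref{upper} on every compact set, and \eqref{lower}.
\end{prop}

\subsection{Error Correction representations}\label{ecm}

We return to the $I(1)$ family. In the coordinates $(\bm\eta,\theta)$ of Section \ref{coord}, the set of autoregressions depends on $\theta$ alone. Genericity and codimension are local properties, preserved by diffeomorphisms. A compact subset of $\Pi$ is covered by finitely many compact pieces of such charts, and on each piece the Jacobian is bounded above and away from zero. For the lower bound, take the product of $\mathcal K_0$ with a small closed ball of values of $\bm\eta$. Proposition \ref{general} thus yields parts (i)--(iv) of our main result. Part (v) is proved in Appendix \ref{fewer}.

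\begin{prop}\label{main}\textbf{(Sharp Granger Representation Theorem for singular I(1) vectors)}
Consider the family of Definition \ref{defI1}. Let $\mu=q(s_1+2)-d$, define $e_P$, $P^*$ and $\gamma_P$ by \eqref{numbers}, and let $P\ge P^*$.
\begin{enumerate}
\item[(i)] At every $\mbf p\in\Pi$ admitting an autoregression of degree at most $P$, the one of least norm $\kappa_P$ is unique and is a VECM with $c$ error terms.
\item[(ii)] Generically there is a VECM with $c$ error terms of degree $P^*$, and no autoregression of smaller degree. Generically the autoregressions of degree at most $P$ form an affine space of dimension $re_P$.
\item[(iii)] The parameters admitting no VECM of degree at most $P$ with $c$ error terms form a semialgebraic set of codimension exactly $\gamma_P$.
\item[(iv)] For every compact $\mathcal K\subset\Pi$ there is $K$ such that
\[
\vol\big(\mathcal K\cap\{\kappa_P>M\}\big)\le KM^{-\gamma_P}(\log M)^{r(\mu+q)},\qquad M\ge2 .
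\]
There are a compact $\mathcal K_0\subset\Pi$ and $K_0>0$, independent of $P$, such that this volume is at least $K_0M^{-\gamma_P}$ when $\mathcal K\supset\mathcal K_0$. In particular, for $a>0$, $\kappa_P^a$ is locally integrable on $\Pi$ if and only if $a<\gamma_P$.
\item[(v)] Generically a VECM with $k$ error terms exists if and only if $d\le k\le c$, and its least degree is
\[
P_k=s_2+\Big\lceil\frac{\mu+c-k}{r-q}\Big\rceil .
\]
\end{enumerate}
\end{prop}

We add four comments.
\begin{enumerate}
\item[C1.] Proposition \ref{BLLprop} follows from (ii). BLL allow any open parameter set. The generic statements and the upper bounds hold on every open subset of $\Pi$. The statements of sharpness concern $\Pi$ itself, since a small subset may miss the exceptional set.
\item[C2.] Outside $\mathcal Z_P$ some $\mbf T_J$ has full column rank, so $\mbf G$ has a polynomial left inverse. By \eqref{CQ}, $\mbf C(z)$ then has rank $q$ for $z\ne1$. Hence $\mbf u_t$ is fundamental and the residual in \eqref{vecm} is the innovation.
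\item[C3.] Uniqueness has a price. The autoregression is generically unique only when $e_P=0$, and then $\gamma_P=1$, so that $\kappa_P$ is not even locally integrable. For example, let $r=7$, $q=3$, $d=2$, $s_1=0$ and $s_2=1$. Then $P^*=2$ and $e_2=0$. Up to logarithms, norms above $M$ are needed on a volume $M^{-1}$ with two lags, and on a volume $M^{-4}$ with three or more.
\item[C4.] BLL observe that the number of error terms can vary between $d$ and $c$, and report experiments that favour $c$. By (i) and (v), the choice $k=c$ minimizes both the norm and the generic degree.
\end{enumerate}

\section{Factors measured with error}\label{noise}

The exponent $\gamma_P$ also determines how well the innovation can be recovered from imprecise factors. In the $I(1)$ family, suppose that we observe $\hat{\mbf F}_t=\mbf F_t+\sigma\mbf w_t$, where $(\mbf u_t'\ \ \mbf w_t')'$ is an orthonormal white noise. Let $\mbf A$ be any polynomial matrix of degree at most $P$ with $\mbf A(0)=\mbf I_r$ that removes the trends, that is, $\mbf A(1)\mbf U(1)=\mbf 0$. It need not solve \eqref{AU}, so shrinkage of the coefficients is allowed. Then
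\[
\mbf A(L)\hat{\mbf F}_t-\mbf A(1)\mbf W-\mbf C(0)\mbf u_t=\bm\Psi(L)\mbf u_t+\sigma\mbf A(L)\mbf w_t,\qquad
\bm\Psi=\frac{\mbf A\mbf U}{1-z}-\mbf C(0).
\]
The best mean squared error is $\mathcal R_P(\sigma)=\inf_{\mbf A}\big(\|\bm\Psi\|^2+\sigma^2\|\mbf A\|^2\big)$.

\begin{prop}\label{mse}
Let $P\ge P^*$ and let $\mathcal K\subset\Pi$ be a compact set containing the set $\mathcal K_0$ constructed in Section \ref{ecm}. As $\sigma\to0$,
\[
\int_{\mathcal K}\mathcal R_P(\sigma)\,d\mbf p=\sigma^{\min\{2,\gamma_P\}+o(1)} .
\]
\end{prop}

\begin{proof}
Let $\sigma\le1$. Using either $(1-z)\mbf I_r$ or the autoregression of least norm,
\[
\mathcal R_P(\sigma)\le K\min\{1,\sigma^2\kappa_P^2\}\le K\sigma^a\kappa_P^a,\qquad0<a\le2 .
\]
By Proposition \ref{main}(iv), the integral is $O(\sigma^a)$ if also $a<\gamma_P$.

In the other direction, $\mathcal R_P(\sigma)\ge r\sigma^2$ everywhere. By \eqref{CQ}, $\mbf A\mbf V-\mbf R\bm\Phi=\bm\Psi\mbf Q\bm\Phi$, whose norm is at most $K\|\bm\Psi\|$ on $\mathcal K_0$. So \eqref{tube} with $\varepsilon=\sigma$ bounds $\mathcal R_P(\sigma)$ below by a positive constant on a set of volume at least $\sigma^{\gamma_P}/K$.
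\end{proof}

In the example of comment C3, the average error is $\sigma^{1+o(1)}$ with two lags and $\sigma^{2+o(1)}$ with three. The third lag improves the rate, although two lags generically give an exact representation.

\section{Summary and conclusions}\label{concl}

A singular $I(1)$ vector with rational dynamics generically has a VECM with $c$ error terms of degree $P^*$, and none shorter. For each $P\ge P^*$, the integer $\gamma_P$ gives the codimension of the exceptional set, the tail exponent of the coefficients, and the average rate at which measurement error affects the recovered innovation. Its largest value $r-q$ is reached with at most one lag beyond the minimum. The results on degree, codimension and size hold also with multiple and seasonal unit roots.

The exponents are exact, but we have not determined the best power of the logarithm in \eqref{upper}, nor the dependence of the constants on the dimensions. All statements concern the population model. The sampling behaviour of estimators of the minimum-norm VECM remains to be studied.

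\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{sublevel}}\label{appsub}

We use two published theorems.

\begin{rem}\label{remDK}
Let $f_0$ be holomorphic on $\mathbb C^\lambda$, with $|f_0|^{-2a}$ locally integrable for all $0<a<1$. Let $f_t$ be holomorphic and converge to $f_0$ uniformly on compact sets as $t\to0$. Then, for each compact set and each $0<a<1$, $|f_t|^{-2a}$ is integrable on that set for all small $t$ \citep[Theorem 0.2(3)]{DK}.
\end{rem}

\begin{rem}\label{remHir}
For a non-zero real polynomial $f$ there is a proper birational morphism $\pi$ from a smooth variety to affine space, defined over $\mathbb R$, which is an isomorphism over $\{f\ne0\}$ and has the following property. Around each real point there are local coordinates $y_1,\dots,y_\lambda$, defined over $\mathbb R$, in which $f\circ\pi$ and the Jacobian of $\pi$ are non-vanishing functions times $\prod_i y_i^{a_i}$ and $\prod_i y_i^{b_i}$ respectively \citep{Hir}. The comparison of real and complex integrability by means of $\pi$ follows \citet[Corollary 2]{Saito}.
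\end{rem}

Let $\omega_1,\dots,\omega_\lambda$ be the weights and $\bar\omega$ the weight of the leading monomial. As $t\downarrow0$,
\[
f_t(x)=t^{\bar\omega}f(t^{-\omega_1}x_1,\dots,t^{-\omega_\lambda}x_\lambda)
\]
converges to a non-zero multiple $f_0$ of that monomial. Since $f_0$ is square-free, $|f_0|^{-2a}$ is locally integrable on $\mathbb C^\lambda$ for $0<a<1$. By Remark \ref{remDK}, $|f_t|^{-2a}$ is integrable on the unit polydisc for all small $t$. Thus $|f|^{-2a}$ is integrable on the polydiscs with radii $t^{-\omega_i}$, which exhaust $\mathbb C^\lambda$.

Change variables by $\pi$ in a complex neighbourhood of a real point. We find that $\prod_i|y_i|^{2b_i-2aa_i}$ is integrable near the origin of $\mathbb C^\lambda$ for all $0<a<1$. Hence $a_i\le b_i+1$, and
\[
\int_{-1}^1|y|^{b_i-aa_i}\,dy=\frac2{b_i+1-aa_i}\le\frac2{1-a}.
\]
As $\pi$ is proper, finitely many real charts cover the real points over $\mathcal K$. So $\int_{\mathcal K}|f|^{-a}\le K(1-a)^{-\lambda}$, with $K$ independent of $a\in(0,1)$. By Markov's inequality the volume to be bounded is at most $K\varepsilon^a(1-a)^{-\lambda}$. Take $a=1-1/\log(1/\varepsilon)$. \qed

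\subsection{Proof of Proposition \ref{tubes}}\label{applow}

\begin{rem}\label{remH}
Condition (H) is generic. Moreover, for each $\mbf G$ as in Definition \ref{defgen} with $\mbf G(0)\ne\mbf 0$, there is an $\mbf S$ such that $(\mbf S,\mbf G)\in\Theta$ and (H) holds in a neighbourhood of $(\mbf S,\mbf G)$.
\end{rem}

\begin{proof}
There is nothing to prove if $s_2=0$. Otherwise, fix vectors $\mbf a,\mbf b$ and consider the determinant of the leading coefficient of $\mbf S$, multiplied by the resultant of $\det\mbf S$ and $\mbf a'\adj(\mbf S)\mbf G\mbf b$. The resultant is taken with formal degrees $rs_2$ and $(r-1)s_2+m$. This product is a polynomial in $\theta$, and (H) holds where it is non-zero. Indeed, if a row $\mbf v\ne\mbf 0$ annihilates $\mbf S(z)$ and $\mbf G(z)$, every row of $\adj\mbf S(z)$ is a multiple of $\mbf v$, so $z$ is a common root.

Given $\mbf G$, choose $\mbf b$ and an invertible $\mbf H$ so that the entries $\varphi_i$ of $\mbf H^{-1}\mbf G\mbf b$ all equal one at zero. Take
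\[
\mbf a'=(1\ \cdots\ 1)\mbf H^{-1},\qquad\mbf S=\mbf H\diag(\psi_1,\dots,\psi_r)\mbf H^{-1},\qquad\psi_i(z)=1-(z/t_i)^{s_2},
\]
where the $t_i$ are distinct and exceed both one and the moduli of all roots of the $\varphi_j$. Then $\mbf a'\adj(\mbf S)\mbf G\mbf b=\sum_i\varphi_i\prod_{j\ne i}\psi_j$ has no root in common with $\det\mbf S$. The polynomial is therefore non-zero at this point, which proves both claims.
\end{proof}

\begin{rem}\label{remmin}
A polynomial matrix is a minimal basis if it has full row rank at every complex $z$ and the leading coefficients of its rows are independent. The left null space of an $r\times q$ rational matrix of rank $q$ is spanned by an $\ell\times r$ minimal basis. If its row degrees are $\nu_1,\dots,\nu_\ell$, the polynomial null vectors of degree at most $j$ form a space of dimension $\sum_i\max\{j+1-\nu_i,0\}$ \citep{Forney}.

Conversely, let $\nu_1,\dots,\nu_\ell$ be non-negative integers with $\sum_i\nu_i=\sum_im_i$. Then there is a real $r\times q$ matrix $\mbf G$ such that $\mbf G'$ is a minimal basis with row degrees $m_i$, and the left null space of $\mbf G$ has a minimal basis with row degrees $\nu_i$. This is due to \citet{DDMV}; see also \citet[Theorem 2.5]{DVD}.
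\end{rem}

Let $\rho_P(\theta)$ be the infimum of $\|\mbf A\mbf V-\mbf R\bm\Phi\|$ over the matrices $\mbf A$ of degree at most $P$ with $\mbf A(0)=\mbf I_r$, and let $\rho_\infty=\inf_P\rho_P$. These functions are upper semicontinuous, hence measurable. A finite-dimensional affine space is closed, so $\rho_P>0$ on $\mathcal E_P$ for finite $P$.

\medskip\noindent\emph{Step 1. A submanifold of codimension $\ell$ on which $\rho_\infty>0$.}
Choose $z_0\in(0,1)$ with $\det\bm\Phi(z_0)\ne0$. Split $\mbf G$ into its first $q$ rows $\mbf G_1$ and its last $\ell$ rows $\mbf G_2$. Work near the point of $\Theta$ given by
\[
\mbf S=\mbf I_r,\qquad\mbf G_1=\diag(1-z/z_0,1,\dots,1),\qquad\mbf G_2=\mbf 0 .
\]
There $\det\mbf G_1$ has a simple real root $z_1$ close to $z_0$, and $\mbf G_1(z_1)$ has a null vector $\mbf v$ with first entry one. Both depend smoothly on $\mbf G_1$. The $\ell$ equations $\mbf G_2(z_1)\mbf v=\mbf 0$ can be solved for the constant terms in the first column of $\mbf G_2$, so they define a submanifold of codimension $\ell$. On it, for every $\mbf A$,
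\[
(\mbf A\mbf V-\mbf R\bm\Phi)(z_1)\,\mbf v=-\mbf R\bm\Phi(z_1)\mbf v\ne\mbf 0 ,
\]
because $\mbf R$ and $\bm\Phi(z_1)$ have rank $q$. By the Cauchy--Schwarz inequality, $\|\mbf X(z_1)\|\le(1-z_1^2)^{-1/2}\|\mbf X\|$ for every power series $\mbf X$. Hence $\rho_\infty>0$.

\medskip\noindent\emph{Step 2. A submanifold of $\mathcal E_P$ of codimension $\gamma_P$ when $\gamma_P<\ell$.}
In this case $P=P^*$ and $\ell\ge2$. Write $J=J_0$ and $e=e_{P^*}$, so that $\gamma_P=e+1$. Since $J\le\lceil\mu/2\rceil\le\mu-1$ and $\mu\le\ell J$, we can choose $\nu_1=J+1$ and $0\le\nu_2,\dots,\nu_\ell\le J$ with sum $\mu$. Let $\bar{\mbf G}$ be the matrix given by Remark \ref{remmin}. It has full column rank everywhere, so it satisfies Definition \ref{defgen}(iii). Choose $\bar{\mbf S}$ by Remark \ref{remH}.

At $\bar{\mbf G}$, the left null spaces of $\mbf T_J$ and $\mbf T_{J+1}$ have dimensions $e+1$ and $e+\ell$. Thus the $(n_0+e)\times n_0$ matrix $\mbf T_J$ has rank $n_0-1$, and $\mbf T_{J+1}$ has full column rank. Let $\mathcal M$ be the set of $\theta$ near $(\bar{\mbf S},\bar{\mbf G})$ with $\rank\mbf T_J=n_0-1$. On $\mathcal M$, \eqref{dim} gives
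\[
\dim\mathcal N_{P^*}-\dim\mathcal N_{P^*-1}=(e+\ell)-(e+1)<\ell .
\]
So $\mathcal M\subset\mathcal E_{P^*}$ by \eqref{nec}.

The set $\mathcal M$ is defined by the vanishing of the $(e+1)\times1$ Schur complement of an invertible block of $\mbf T_J$ of order $n_0-1$. We show that the differential of this complement at $\bar{\mbf G}$ is onto. The right null vector of $\mbf T_J$ is a non-zero linear functional $w$ on $\mathcal P_{J-1}$ with
\begin{equation}\label{w}
w(\mbf x\bar{\mbf G})=0\qquad\text{whenever }\deg\mbf x\le J-1 .
\end{equation}
The differential is $\dot{\mbf G}\mapsto\big(w(\mbf y_i\dot{\mbf G})\big)_{i=1}^{e+1}$, where the $\mbf y_i$ form a basis of the left null space. If it is not onto, there is a row $\mbf y\ne\mbf 0$ of degree at most $J-1$ with $w(\mbf y\dot{\mbf G})=0$ for all $\dot{\mbf G}$. Let $b(z)$ be a non-zero entry of $\mbf y$, of degree $h\le J-1$. The rows of $\dot{\mbf G}$ vary freely in $\mathcal P_0$, so $w$ vanishes on $b\mathcal P_0$.

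Take any $\mbf g\in\mathcal P_{J-1}$. The leading coefficients of the columns of $\bar{\mbf G}$ are independent. Subtracting in turn rows $z^j\mbf a_j\bar{\mbf G}$, with $\mbf a_j$ constant and $j=J-1,\dots,h$, we can therefore bring $\mbf g$ into $\mathcal P_{h-1}$. By \eqref{w} this does not change $w(\mbf g)$. Since $\bar{\mbf G}$ has a polynomial left inverse, $\mbf g=\mbf x\bar{\mbf G}$ for a polynomial row $\mbf x$. Divide $\mbf x=b\mbf x_1+\mbf x_0$ with $\deg\mbf x_0<h$. Then
\[
b\,\mbf x_1\bar{\mbf G}=\mbf g-\mbf x_0\bar{\mbf G}\in\mathcal P_{h-1},
\]
so $\mbf x_1\bar{\mbf G}\in\mathcal P_{-1}\subset\mathcal P_0$. Hence $w(\mbf g)=w(b\,\mbf x_1\bar{\mbf G})+w(\mbf x_0\bar{\mbf G})=0$, contradicting $w\ne0$. The differential is onto, and $\mathcal M$ is a submanifold of codimension $e+1$. Steps 1 and 2 prove (i).

\medskip\noindent\emph{Step 3. Neighbourhoods.}
Take either submanifold, let $\gamma$ be its codimension, and let $\rho$ be $\rho_\infty$ in the first case and $\rho_{P^*}$ in the second. After reordering the coordinates, a piece of it is a smooth graph $\{(x,\phi(x))\}$ over a closed ball. As $\rho>0$ on the graph, there is $\delta_0>0$ such that $\mathcal B=\{x:\rho(x,\phi(x))\ge\delta_0\}$ has positive measure.

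On a small compact neighbourhood of this piece, $\mbf V(z)$ is Lipschitz in $\theta$, uniformly for $|z|=1$. Since $\|\mbf A\|\ge1$, at $\theta=(x,\phi(x)+y)$ with $x\in\mathcal B$ and $y$ small we have
\[
\|\mbf A\mbf V-\mbf R\bm\Phi\|\ge\delta_0-K|y|\,\|\mbf A\|
\]
for every $\mbf A$ admitted in the definition of $\rho$. The constant $K$ does not depend on the degree of $\mbf A$. Enlarge it so that $|y|\le1/K$ keeps $\theta$ in the neighbourhood. The points with $x\in\mathcal B$ and $|y|\le\varepsilon/K$ have volume equal to a positive constant times $\varepsilon^\gamma$, and they satisfy \eqref{tube} for any $\delta\le\delta_0$.

The first submanifold serves all $P$ with $\gamma_P=\ell$, and the second serves the only other possible value of $P$. Let $\mathcal K_0$ be the union of the neighbourhoods used, and take $\delta$ small. This proves (ii). \qed

\section{Representations with fewer error terms}\label{fewer}

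We prove Proposition \ref{main}(v). Use the coordinates of Section \ref{coord} and assume the generic conditions (H) and $\Delta_0\ne0$. Then $\mbf G$ has a polynomial left inverse, so $\mbf R$ has rank $q$.

\medskip\noindent\emph{Necessity.} Every autoregression satisfies $\mbf A(1)\mbf U(1)=\mbf 0$ and $\mbf A(1)\mbf V(1)=\mbf R\bm\Phi(1)$. Hence $d\le\rank\mbf A(1)\le c$. Let $\mbf A$ have degree $P$, so that $P\ge P^*$, and let $\mbf A^\circ$ be the autoregression of least norm with degree at most $P$. By \eqref{affine} and \eqref{dims}, $\mbf A(1)-\mbf A^\circ(1)$ has rank at most $e_P$. Since $\rank\mbf A^\circ(1)=c$, the equality $\rank\mbf A(1)=k$ requires $e_P\ge c-k$, that is, $P\ge P_k$.

\medskip\noindent\emph{Sufficiency.} Let $d\le k\le c$, $j=c-k$ and $P=P_k$, so that $j\le\min\{\ell,e_P\}$. Let $\mbf N$ be a minimal basis of the left null space of $\mbf V$. By \eqref{dims} and Remark \ref{remmin}, $e_{P^*}$ of its rows have degree $P^*-1$ and the others have degree $P^*$. We can thus split $\mbf N$ into $j$ rows $\mbf N_1$ of degree at most $P-1$, and $\ell-j$ rows $\mbf N_2$ of degree at most $P$.

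Let $\mbf Z$ be a constant left inverse of $\mbf R$. For a constant $q\times j$ matrix $\mbf X$, put
\[
\mbf B_1=\mbf Z\mbf A^\circ+z\mbf X\mbf N_1,\qquad\mbf B=\bpm\mbf B_1\\ \mbf N_1\\ \mbf N_2\epm,\qquad\mbf H=\mbf B(0).
\]
The kernel of $\mbf N(0)$ is the range of $\mbf R$. So $\mbf H$ is invertible, $\mbf H\mbf R=(\mbf I_q\ \ \mbf 0)'$ and $\mbf B\mbf V=\mbf H\mbf R\bm\Phi$. As $\mbf N(z)$ has full rank everywhere, so does $(\mbf B(z)\ \ \mbf H\mbf R)$. By Proposition \ref{minnorm}(i), $\mbf H^{-1}\mbf B$ is a VECM with $c$ error terms, whatever $\mbf X$ is.

Choose a complement of the row space of $\mbf N_1(1)$ that contains the rows of $\mbf N_2(1)$. Choose $\mbf X$ so that the rows of $\mbf B_1(1)$ lie in this complement. The rows of $\mbf B_1(1)$ and $\mbf N_2(1)$ then span a space of dimension $c-j=k$.

Now replace the middle block $\mbf N_1$ of $\mbf B$ by $(1-z)\mbf N_1$. This changes neither $\mbf B(0)$ nor $\mbf B\mbf V$, and the degree remains at most $P$. The rank at $z=1$ becomes $k$, and the determinant is multiplied by $(1-z)^{c-k}$. Multiplying by $\mbf H^{-1}$ gives a VECM with $k$ error terms and degree at most $P_k$. \qed

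\end{document}
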